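# SHORT PROOFS AND CORRECTIONS FOR THE NYCHKA–COX CONVERGENCE RATES FOR REGULARIZED SOLUTIONS OF INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

Running head: Short Proofs of Regularization Rates.

AMS subject classifications. Primary 62G05; secondary 45E10, 47A52, 65R30.

Key words and phrases. Method of regularization, rates of convergence, Hilbert scale, contraction, Abel's equation.

## SUMMARY

Nychka and Cox estimated the risk of Tikhonov's estimator for discrete noisy data, both in an abstract scale of norms and for Abel's equation. We give short, self-contained proofs of both theorems.

The abstract theorem assumes polynomial eigenvalue bounds and a lower cutoff on the smoothing parameter $\lambda$ in terms of the discretization error $d_n$. We derive it from one contraction, applied to the bias and to each eigenvector. The theorem on Abel's equation assumes a second derivative penalty, zero boundary conditions at one endpoint, and a limiting design density bounded above and below. We prove it without eigenvalues, for all $\lambda\ge d_n^4$.

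Examples show that the statements in their manuscript need three corrections: the abstract cutoff is too weak for some parameter values, the lower bound on the bias is not uniform over the whole space, and one exponent is misprinted.

## 1. Introduction.

Suppose that a function $g$ is to be recovered from the measurements

$$y_{in}=(Kg)(u_{in})+\varepsilon_{in},\qquad 1\le i\le n,\tag{1.1}$$

where $K$ is a known integral operator, the $u_{in}$ are points of $[0,1]$, and the $\varepsilon_{in}$ are random. The method of regularization (MOR) estimator $\hat g_{n\lambda}$ minimizes

$$\frac1n\sum_{i=1}^n\big(y_{in}-(Kh)(u_{in})\big)^2+\lambda\langle h,Ph\rangle_{\mathcal X}\tag{1.2}$$

over a Hilbert space $\mathcal X$, with $P$ a nonnegative operator. For $\lambda=\infty$, the first term is minimized over the null space of $P$.

Nychka and Cox (henceforth NC) proved a general theorem on the risk of $\hat g_{n\lambda}$, their Theorem 2.1, and deduced rates for Abel's equation, their Theorem 1.1. We keep these numbers. All our comments concern the manuscript version of their paper, which we have not compared with the journal version of 1989.

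NC compute the risk of a second estimator, built from the continuous problem, and then show that the two estimators are close. That step uses an approximation lemma from the report version of Cox (1988) and bounds on three ratios of eigenvalue sums. The passage to Abel's equation also requires Mercer's theorem, spectral asymptotics for differential operators, and interpolation spaces. Related rates were obtained by Lukas (1988).

The shortest later argument known to us is the energy method of Chen, Zhang and Zou (2022, Theorem 2.3), which builds on Utreras (1988). It gives upper bounds for $g\in\mathcal X$, by way of a discrete eigenvalue problem and the min–max principle. Eggermont, LaRiccia and Nashed (2012) instead compare with a semi-discrete problem. Lower bounds for kernel ridge regression with random design appear in Li, Zhang and Lin (2023).

Our proofs need no comparison of two random estimators, no discrete eigenvalue problem and no interpolation theory. Several ingredients are borrowed.

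- The perturbation in Section 2 is that of Cox (1988). We measure it in operator norm, as do Caponnetto and De Vito (2007) and Fischer and Steinwart (2020).
- The variance of a linear functional is expressed through a noiseless problem in Tuo and Zou (2024, Lemma 1). Applying this idea to each eigenvector gives us both variance bounds, in all the norms at once.
- Section 3 joins the energy norm of Chen, Zhang and Zou to pointwise and quadrature bounds of the kind used by Eggermont and LaRiccia (2009, Chapter 13).

We write $a\lesssim b$ if $a\le Mb$ for all large $n$, with $M$ independent of $n$ and $\lambda$, and $a\asymp b$ if also $b\lesssim a$. The $L_2[0,1]$ norm is $\|\cdot\|$. The subspace of the Sobolev space $W_2^k[0,1]$ on which $h(1)=\dots=h^{(k-1)}(1)=0$ is $W^k_{2,BC}$. On $\mathbb R^n$ we use $\langle y,\eta\rangle_n=n^{-1}\sum y_i\eta_i$, and we apply this to functions through their values at the $u_{in}$.

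For Abel's equation, take

$$(Kh)(u)=\int_u^1\frac{h(x)}{\sqrt{x-u}}\,dx,\qquad \mathcal X=W^2_{2,BC},\qquad \langle h,Ph\rangle_{\mathcal X}=\|h''\|^2,\tag{1.3}$$

and assume the following.

**I.** *$E\varepsilon_n=0$, and $E\langle\varepsilon_n,\eta\rangle_n^2\lesssim s_n\|\eta\|_n^2$ uniformly in $\eta\in\mathbb R^n$.*

**II.** *The empirical distribution function $F_n$ of the $u_{in}$ satisfies $d_n=\sup|F_n-F|\to0$, where $F$ has a density on $[0,1]$ bounded away from $0$ and $\infty$.*

**Theorem 1.1.** *Assume (1.3), I and II. Let $\rho\in\{0,\frac12,1\}$ and $t\in\{\frac12,1\}$, with $t\ge\rho$. Then*

$$E\|K(\hat g_{n\lambda}-g)\|^2_{W_2^{2\rho}}\lesssim\min\{1,\lambda^{t-\rho}\}\,\|g\|^2_{W_2^{2t}}+s_n\lambda^{-(\rho+1/4)}\tag{1.4}$$

*uniformly in $g\in W^{2t}_{2,BC}$ and $\lambda\in[d_n^4,\infty]$.*

**Remarks.** NC derive (1.4) for $\lambda\ge\lambda_n$, where $d_n\lambda_n^{-(\rho+4)/6}\to0$; see their (5.7) with $k=2$. This is a smaller range than ours. In our copy, their display (1.8) has $\rho+\frac14$ in place of $\rho+4$. That must be a misprint, since the theorem would then be false (Section 4).

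Their general theorem also needs two amendments, which are described after Theorem 2.1.

Section 2 proves the general theorem. Section 3, which is independent of it, proves Theorem 1.1. Section 4 contains the counterexamples and is not used in either proof.

## 2. Convergence rates for MOR estimators.

The hypotheses are those of NC, except that their invertibility condition B(iii) is not needed.

**Assumption A.** *$\mathcal X$ and $\mathcal Y_n$ are separable real Hilbert spaces, $K_n:\mathcal X\to\mathcal Y_n$ is bounded and linear, and $y_n=K_ng+\varepsilon_n$. The error has mean zero, and $E\langle\varepsilon_n,\eta\rangle_n^2\asymp s_n\|\eta\|_n^2$ uniformly in $\eta\in\mathcal Y_n$, where $\langle\cdot,\cdot\rangle_n$ is the inner product of $\mathcal Y_n$.*

**Assumption B.** *$P$ is a bounded, self-adjoint, nonnegative operator on $\mathcal X$ whose null space has dimension $m<\infty$.*

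**Assumption C.** *$\mathcal B$ is a bounded, symmetric, positive definite form on $\mathcal X$. The form $\mathcal A(h,k)=\mathcal B(h,k)+\langle h,Pk\rangle_{\mathcal X}$ is an equivalent inner product, with respect to which $\mathcal B$ is compact. The eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ of $\mathcal B/\mathcal A$ satisfy $j^{-q}\lesssim\alpha_j\lesssim j^{-r}$, where $0<r\le q<\infty$.*

Put $w_j=1/\alpha_j$ and $\gamma_j=w_j-1$. The spectral theorem provides a complete system $\{\phi_j\}$ with

$$\mathcal B(\phi_i,\phi_j)=\delta_{ij},\qquad\langle\phi_i,P\phi_j\rangle_{\mathcal X}=\gamma_j\delta_{ij},\qquad j^r\lesssim w_j\lesssim j^q,$$

and $\gamma_j=0$ exactly when $j\le m$. We identify $h$ with the sequence $h_j=\mathcal B(h,\phi_j)$. For real $\tau$, let $\mathcal X_\tau$ be the space of sequences with

$$\|h\|_\tau^2=\sum_jw_j^\tau h_j^2<\infty .$$

These norms are equivalent to those of NC, who use $\gamma_j$ in place of $w_j$ for $j>m$. We have $\mathcal X_1=\mathcal X$. The pairing $(h,k)=\sum h_jk_j$ agrees with $\mathcal B$ on $\mathcal X$ and makes $\mathcal X_{-\tau}$ the dual of $\mathcal X_\tau$.

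**Assumption D.** *For some $\sigma=1/p\in(0,1]$ and some $d_n\to0$,*

$$|(h,k)-\langle K_nh,K_nk\rangle_n|\le d_n\|h\|_\sigma\|k\|_\sigma,\qquad h,k\in\mathcal X .$$

Thus $K_n$ extends continuously to $\mathcal X_\sigma$, which gives the model its meaning for $g\in\mathcal X_\sigma$. Moreover,

$$(\Delta h,k)=(h,k)-\langle K_nh,K_nk\rangle_n$$

defines a symmetric operator $\Delta:\mathcal X_\sigma\to\mathcal X_{-\sigma}$ of norm at most $d_n$. The estimator $\hat g_{n\lambda}$ minimizes $\|y_n-K_nh\|_n^2+\lambda\langle h,Ph\rangle_{\mathcal X}$ over $\mathcal X$.

For $0<\lambda\le\infty$, put

$$\ell=\min\{1,\lambda\},\qquad c_j=(1+\lambda\gamma_j)^{-1},\qquad (Sh)_j=c_jh_j,\qquad V_\tau=\sum_jw_j^\tau c_j^2,$$

with $\infty\cdot0=0$. In the notation of NC, $V_\rho\asymp m+C(\lambda,\rho)$, where $C(\lambda,\rho)=\sum_{j>m}\gamma_j^\rho(1+\lambda\gamma_j)^{-2}$.

We have $c_j\le\min\{1,(\ell w_j)^{-1}\}$ and $1-c_j\le\min\{1,\ell w_j\}$. So $c_j\le(\ell w_j)^{-\theta}$ and $1-c_j\le(\ell w_j)^\theta$ for every $\theta\in[0,1]$, and therefore

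$$\|S\Delta h\|_\tau\le d_n\ell^{-(\tau+\sigma)/2}\|h\|_\sigma,\qquad 0\le\tau\le2-\sigma,\tag{2.1}$$

$$\|(I-S)g\|_\tau\le\ell^{(t-\tau)/2}\|g\|_t,\qquad \tau\le t\le\tau+2.\tag{2.2}$$

**Lemma 2.1.** *Suppose that*

$$d_n\ell^{-\sigma}\le\tfrac12.\tag{2.3}$$

*For each $x\in\mathcal X_\sigma$, the equation $z=x+S\Delta z$ has a unique solution in $\mathcal X_\sigma$. It satisfies*

$$\|z\|_\sigma\le2\|x\|_\sigma,\qquad\|z-x\|_\tau\le2d_n\ell^{-(\tau+\sigma)/2}\|x\|_\sigma\quad(0\le\tau\le2-\sigma).$$

**Proof.** By (2.1) with $\tau=\sigma$, the operator $S\Delta$ has norm at most $\frac12$ on $\mathcal X_\sigma$. This gives existence, uniqueness and the first bound. For the second, apply (2.1) to $z-x=S\Delta z$. Q.E.D.

The eigenvalue bounds enter only through the next lemma. Define

$$\kappa(\rho)=\frac1p\cdot\frac{2}{2-(1-r/q)\rho}\cdot\frac{2-\rho-1/q}{2-\rho-1/r}.$$

In the range of $\rho$ considered below, $\kappa(\rho)\ge\sigma$, with equality if $q=r$.

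**Lemma 2.2.** *If $0\le\rho<2-1/r-\sigma$, then $V_\rho$ is finite and $V_{\rho+\sigma}\lesssim\ell^{-\kappa(\rho)}V_\rho$, uniformly in $\lambda\in(0,\infty]$.*

**Proof.** The series $\sum w_j^{\rho+\sigma-2}$ converges, so both sums are finite. If $\lambda\ge1$, then $c_j\asymp(\lambda w_j)^{-1}$ for $j>m$, and both sums are $\asymp m+\lambda^{-2}$.

Let $\lambda<1$, so that $c_j\asymp\min\{1,(\lambda w_j)^{-1}\}$. Define $J,T,Q>1$ by

$$Q=J^{1+r\rho}=\lambda^{-2}J^{1-q(2-\rho)}=\lambda^{-2}T^{\rho+1/r-2}.\tag{2.4}$$

Solving gives $J=\lambda^{-2/(2q-(q-r)\rho)}$ and $T^\sigma=\lambda^{-\kappa(\rho)}$. For $j\ge J$,

$$w_j^\rho c_j^2\gtrsim\min\{j^{r\rho},\lambda^{-2}j^{-q(2-\rho)}\}=\lambda^{-2}j^{-q(2-\rho)},$$

and summing gives $V_\rho\gtrsim Q$. Now split $V_{\rho+\sigma}$ according as $w_j\le T$ or $w_j>T$:

$$V_{\rho+\sigma}\lesssim T^\sigma V_\rho+\lambda^{-2}\sum_j\max\{T,j^r\}^{\rho+\sigma-2}\lesssim T^\sigma(V_\rho+Q)\lesssim T^\sigma V_\rho .$$

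Q.E.D.

**Theorem 2.1.** *Assume A–D. Let $\rho$ and $\lambda_n\in(0,1]$ satisfy*

$$0\le\rho<2-1/r-1/p,\qquad d_n\lambda_n^{-\kappa(\rho)}\to0,\tag{2.5}$$

*and let $t$ satisfy*

$$\max\{\rho,1/p\}\le t\le2+\min\{\rho,1/p\}.\tag{2.6}$$

*Write $\mathcal R=E\|\hat g_{n\lambda}-g\|_\rho^2$. The following hold uniformly in $\lambda\in[\lambda_n,\infty]$.*

*(a) If $Pg=0$, then $\mathcal R\asymp s_nV_\rho$.*

*(b) Uniformly in $g\in\mathcal X_t$,*

$$\mathcal R\lesssim\min\{1,\lambda^{t-\rho}\}\|g\|_t^2+s_nV_\rho .$$

*(c) If $\rho\ge1/p$ and $g\in\mathcal X_\rho$, then $\mathcal R\lesssim\omega_g(\lambda)+s_nV_\rho$. Here $\omega_g$ is bounded, does not depend on $n$, and tends to $0$ as $\lambda\to0$.*

*(d) Suppose also that $d_n\lambda_n^{-(1+1/p)}\to0$, and put $|g|_\tau^2=\sum_{j>m}\gamma_j^\tau g_j^2$. Then for each $g\in\mathcal X_t$,*

$$\mathcal R\gtrsim\min\{1,\lambda^2\}|g|_t^2+s_nV_\rho .$$

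*This is uniform on each set $\{g\in\mathcal X_t:|g|_t\le L|g|_\rho\}$, $L<\infty$.*

**Remarks.** The statement differs from that of NC in two ways, and both changes are forced.

First, their cutoff in (2.5) has the exponent

$$\mu(\rho)=\tfrac12\{(1-r/q)\rho+2/p+2/r-1/q\}$$

in place of $\kappa(\rho)$. When $\kappa\le\mu$, their hypothesis implies ours. This is the case if $q=r$, and more generally if $(q-r)\rho\le1$ or $\rho\le2-1/r-2/p$. When $\kappa>\mu$, their theorem is false. Section 4 proves these assertions. Thus (a)–(c) contain their statements for all $p,q,r,\rho$ for which those statements are true.

Second, they assert (d) uniformly over all of $\mathcal X_t$, for $t>\rho$, with the larger exponent $1+1/p+1/(2r)$ in the extra hypothesis. But if $m=0$ and $\lambda=\infty$, then $\hat g_{n\lambda}=0$ and $\mathcal R=\|g\|_\rho^2$. In that case (d) can be uniform only on sets where $|g|_t/|g|_\rho$ is bounded.

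To prove the theorem, note that (2.5) implies (2.3) for large $n$. We assume (2.3) from now on. Then $d_nw_j^\sigma\le\frac12c_j^{-1}$, so the quadratic part of the criterion is at least $\frac12\sum c_j^{-1}h_j^2\ge\frac\ell2\|h\|_1^2$. Hence the estimator exists and is unique.

Let $g\in\mathcal X_\sigma$ and $e=\hat g_{n\lambda}-g$. Define $\xi\in\mathcal X_{-\sigma}$ by $(\xi,k)=\langle\varepsilon_n,K_nk\rangle_n$. Differentiating the criterion in the direction $\phi_j$ gives

$$e_j-(\Delta e)_j-\xi_j+\lambda\gamma_j(e_j+g_j)=0 .$$

That is, $e=(S-I)g+S\xi+S\Delta e$. This equation also holds for $\lambda=\infty$, when $e_j=-g_j$ for $j>m$. By Lemma 2.1, $e=b+v$, where

$$b=(S-I)g+S\Delta b,\qquad v=S\xi+S\Delta v.\tag{2.7}$$

The bias $b$ is nonrandom and linear in $g$, and it does not involve $g_1,\dots,g_m$.

**Theorem 2.2.** *Under (2.3) and (2.6), with $0\le\rho\le2-\sigma$,*

$$\|b-(S-I)g\|_\rho\le2d_n\ell^{-\sigma}\,\ell^{(t-\rho)/2}\|g\|_t,\qquad\|b\|_\rho\le2\ell^{(t-\rho)/2}\|g\|_t .$$

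**Proof.** For the first bound, use Lemma 2.1 with $x=(S-I)g$, and (2.2) with $\tau=\sigma$. For the second, add (2.2) with $\tau=\rho$. Q.E.D.

**Theorem 2.3.** *Under (2.3), let $\psi_j$ solve $\psi_j=\phi_j+S\Delta\psi_j$. Then*

$$v_j=c_j\langle\varepsilon_n,K_n\psi_j\rangle_n,\qquad\big|\,\|K_n\psi_j\|_n^2-1\big|\le10\,d_nw_j^\sigma .$$

**Proof.** Put $\zeta=\xi+\Delta v$. By (2.7), $v=S\zeta$, and so $\xi=\zeta-\Delta S\zeta$. Since $S$ and $\Delta$ are symmetric,

$$\langle\varepsilon_n,K_n\psi_j\rangle_n=(\zeta-\Delta S\zeta,\psi_j)=(\zeta,\psi_j-S\Delta\psi_j)=\zeta_j .$$

This proves the identity. Next, $\|K_n\psi_j\|_n^2=\|\psi_j\|_0^2-(\Delta\psi_j,\psi_j)$, and expanding $\|\psi_j\|_0^2$ about $\phi_j$ gives

$$\|K_n\psi_j\|_n^2-1=2c_j(\Delta\psi_j,\phi_j)+\|\psi_j-\phi_j\|_0^2-(\Delta\psi_j,\psi_j).$$

Apply Lemma 2.1 with $x=\phi_j$, for which $\|x\|_\sigma^2=w_j^\sigma$. With (2.3), it bounds the three terms in absolute value by $4$, $2$ and $4$ times $d_nw_j^\sigma$. Q.E.D.

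**Proof of Theorem 2.1.** By Theorem 2.3 and Assumption A, each $v_j$ has mean zero, and

$$\mathcal R=\|b\|_\rho^2+\sum_jw_j^\rho Ev_j^2\asymp\|b\|_\rho^2+s_n\sum_jw_j^\rho c_j^2\|K_n\psi_j\|_n^2 .$$

The last sum differs from $V_\rho$ by at most $10\,d_nV_{\rho+\sigma}$. By Lemma 2.2 and (2.5), this is $o(1)V_\rho$, uniformly in $\lambda\ge\lambda_n$. Hence

$$\mathcal R\asymp\|b\|_\rho^2+s_nV_\rho .$$

If $Pg=0$, then $b=0$, which gives (a). Theorem 2.2 gives (b).

For (c), write $g=(g-h)+h$ with $h\in\mathcal X_2$. Apply Theorem 2.2 to the two pieces, with $t=\rho$ and $t=2$. Then $\|b\|_\rho^2\le4\omega_g(\lambda)$, where

$$\omega_g(\lambda)=\inf_{h\in\mathcal X_2}\big(\|g-h\|_\rho+\ell^{1-\rho/2}\|h\|_2\big)^2\le\|g\|_\rho^2 .$$

This tends to $0$ with $\lambda$, because $\rho<2$ and $\mathcal X_2$ is dense in $\mathcal X_\rho$.

For (d), we may take $g_1=\dots=g_m=0$, so that $\|g\|_\tau\asymp|g|_\tau$. For $j>m$ we have $1-c_j\ge\ell\gamma_{m+1}/w_{m+1}$. Theorem 2.2 then yields

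$$\|b\|_\rho\ge\ell\Big(\frac{\gamma_{m+1}}{w_{m+1}}\|g\|_\rho-2d_n\lambda_n^{-1-\sigma}\|g\|_t\Big).$$

If $|g|_t\le L|g|_\rho$, the right side is $\gtrsim\ell|g|_t$ once $n$ exceeds a threshold depending on $L$ but not on $g$. Every $g\in\mathcal X_t$ satisfies this condition for some $L$. Q.E.D.

**Remark.** For $\lambda\le1$ and $0\le\tau<2-1/r$,

$$V_\tau\lesssim\lambda^{-\tau}\sum_j\min\{1,(\lambda j^r)^{\tau-2}\}\lesssim\lambda^{-\tau-1/r}.$$

So for $\lambda\le1$ and $\rho$ as in (2.5), condition (2.3) alone gives (b) and (c) with $s_n\lambda^{-\rho-1/r}$ in place of $s_nV_\rho$. This form needs no Lemma 2.2. Since $\mu(\rho)>\sigma$, it holds under the cutoff of NC for all parameter values.

## 3. Abel's Kernel.

We return to (1.3), I and II, and extend all functions by zero to $(1,\infty)$. Then $(Kh)(u)=\int_0^1h(u+x)x^{-1/2}dx$. Hence $K$ maps $W^k_{2,BC}$ into itself and commutes there with differentiation. By Minkowski's inequality,

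$$\|(Kh)^{(i)}\|\le2\|h^{(i)}\|,\qquad h\in W^k_{2,BC},\quad0\le i\le k.\tag{3.1}$$

The proof uses nothing else about $K$.

**Lemma 3.1.** *If $f\in W^1_{2,BC}$, then*

$$\sup f^2\le2\|f\|\|f'\|,\qquad\Big|\int f^2\,d(F_n-F)\Big|\le2d_n\|f\|\|f'\|.$$

*If $f\in W^2_{2,BC}$, then also $\|f'\|^2\le6\|f\|\|f''\|$.*

**Proof.** The identity $f(u)^2=-2\int_u^1ff'$ gives the first bound. Integrating it gives $\int f^2d(F_n-F)=-2\int_0^1ff'\,(F_n-F)$, and hence the second.

For the third, put $a^2=\|f\|\|f''\|$ and apply the first bound to $f$ and $f'$:

$$\|f'\|^2=-f(0)f'(0)-\int_0^1ff''\le2a\|f'\|+a^2 .$$

Thus $\|f'\|\le(1+\sqrt2)a$. Q.E.D.

In particular $\|f\|\le2\|f'\|$. So on $W^k_{2,BC}$, the norm $\|f^{(k)}\|$ is equivalent to the Sobolev norm and dominates the lower derivatives.

**Proof of Theorem 1.1.** If $\lambda=\infty$, then $\hat g_{n\lambda}=0$ and (3.1) suffices. Otherwise put $\beta=\lambda^{1/4}\ge d_n$, and give $\mathcal X$ the Hilbert norm

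$$|||h|||^2=\|Kh\|_n^2+\beta^4\|h''\|^2 .$$

We claim that

$$\|(Kh)^{(i)}\|\lesssim\beta^{-i}|||h|||\quad(i=0,1,2),\qquad\sup(Kh)^2\lesssim\beta^{-1}|||h|||^2.\tag{3.2}$$

Let $a_i=\beta^i\|(Kh)^{(i)}\|$. By (3.1), $a_2\le2|||h|||$. By Lemma 3.1 and II, $a_1^2\le6a_0a_2$ and

$$a_0^2\lesssim\|Kh\|_n^2+2a_0a_1\lesssim|||h|||^2+a_0^{3/2}|||h|||^{1/2}.$$

Therefore $a_0\lesssim|||h|||$, and then $a_1\lesssim|||h|||$. Finally $\sup(Kh)^2\le2a_0a_1/\beta$, which proves (3.2).

Write $\hat g_{n\lambda}=\bar g+v$, where $\bar g$ is computed from the exact data and $v$ from the data $\varepsilon_n$. Put $i=2\rho$ and $k=2t$.

*The variance.* The normal equations say that $v$ represents the functional $h\mapsto\langle\varepsilon_n,Kh\rangle_n$ for the norm $|||\cdot|||$. Let $\{e_j\}$ be any orthonormal basis for this norm. By I,

$$E|||v|||^2=\sum_jE\langle\varepsilon_n,Ke_j\rangle_n^2\lesssim s_n\int\sum_j(Ke_j)(u)^2\,dF_n(u).$$

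The integrand is the squared norm of the functional $h\mapsto(Kh)(u)$, so it is $\lesssim\beta^{-1}$ by (3.2). Using (3.2) again,

$$E\|(Kv)^{(i)}\|^2\lesssim s_n\beta^{-2i-1}=s_n\lambda^{-(\rho+1/4)}.$$

*The bias.* The function $\bar g$ minimizes $R(h)^2=\|K(h-g)\|_n^2+\beta^4\|h''\|^2$. So for every $h\in\mathcal X$ we have $|||\bar g-h|||\le R(\bar g)+R(h)\le2R(h)$. By (3.1) and (3.2),

$$\|(K(\bar g-g))^{(i)}\|\lesssim\beta^{-i}R(h)+\|(h-g)^{(i)}\|.$$

It remains to choose $h$ so that the right side is $\lesssim\min\{1,\beta^{k-i}\}\|g^{(k)}\|$.

If $\beta\ge1$, take $h=0$, for which $R(h)\le\sup|Kg|\lesssim\|g^{(k)}\|$.

If $\beta<1$ and $k=2$, take $h=g$, for which $R(h)=\beta^2\|g''\|$.

If $\beta<1$ and $k=1$, take the Steklov mean $h(u)=\int_0^1g(u+\beta x)\,dx$. Since $h'(u)=(g(u+\beta)-g(u))/\beta$, we have $h\in\mathcal X$, and

$$\|h-g\|\le\beta\|g'\|,\qquad\|h'\|\le\|g'\|,\qquad\|h''\|\le2\beta^{-1}\|g'\|.$$

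For $f=K(h-g)$, Lemma 3.1, II and (3.1) give $\|f\|_n^2\lesssim\|f\|^2+\beta\|f\|\|f'\|\lesssim\beta^2\|g'\|^2$. Thus $R(h)\lesssim\beta\|g'\|$.

In each case the required bound follows. Since $\beta^{2(k-i)}=\lambda^{t-\rho}$, this proves (1.4). Q.E.D.

## 4. The Cutoff Exponents.

We first compare $\kappa$ with $\mu$. Put $G=(1-r/q)(\rho+1/r)$ and $H=2-\rho-1/r>\sigma$. Then $\mu=\sigma+\frac12(G+1/r)$, while

$$\kappa=\frac\sigma H\Big(2-\frac{2(1+r\rho)/q}{2-(1-r/q)\rho}\Big)\le\frac\sigma H\Big(2-\frac{1+r\rho}q\Big)=\sigma+\frac{\sigma G}H .$$

Hence $\kappa\le\mu$ if $G\le1/r$ or $H\ge2\sigma$. These are the two conditions given after Theorem 2.1.

The opposite case does occur. For $p=1$, $r=8$, $q=24$ and $\rho=\frac34$, one finds $\mu=65/48<116/81=\kappa$.

**Proposition 4.1.** *Let $p\ge1$, $0<r\le q$, $0\le\rho<2-1/r-1/p$ and $1/p\le\nu<\kappa(\rho)$. There is a model satisfying A–D, with $P=I$, $g=0$, $s_n=1$ and $d_n=\lambda_n^\nu\to0$, such that at $\lambda=\lambda_n$,*

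$$E\|\hat g_{n\lambda}\|_\rho^2\big/(1+V_\rho)\to\infty .$$

**Proof.** Let $J_n,T_n,Q_n$ be given by (2.4) at $\lambda=\lambda_n$, and put $N_n=T_n^{1/r}\ge J_n$. Choose $\lambda_n\downarrow0$ so fast that $J_{n+1}\ge2N_n$. Define

$$\gamma_j=\min\{j^q,T_n\}\quad\text{if }J_n<j\le N_n\text{ for some }n,\qquad\gamma_j=j^r\quad\text{otherwise}.$$

This sequence is nondecreasing, and $j^r\le\gamma_j\le j^q$. Give $\mathcal X$ the squared norm $\sum\gamma_jh_j^2$, and take $\mathcal B(h,k)=\sum h_jk_j$. Let

$$K_nh=\big((1+d_n\gamma_j^\sigma)^{1/2}h_j\big)_{j\le2N_n},$$

with values in Euclidean space, and let $\varepsilon_n$ be standard normal. For $j>2N_n$ we have $d_n\gamma_j^\sigma\ge d_nT_n^\sigma=\lambda_n^{\nu-\kappa}\ge1$. So D holds, and A–C are clear.

Fix $\lambda=\lambda_n$, and drop the index $n$ from $J,T,Q,N$. Split $V_\rho$ at $J$ and $N$, noting that $\gamma_j\le J^r$ for $j\le J$. By (2.4),

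$$V_\rho\lesssim J^{1+r\rho}+\lambda^{-2}\Big(\sum_{j>J}j^{-q(2-\rho)}+NT^{\rho-2}+\sum_{j>N}j^{-r(2-\rho)}\Big)\lesssim Q .$$

On the other hand, for $j\le2N$ the $j$th coordinate of the estimator has variance

$$(1+d_n\gamma_j^\sigma)\big/(1+d_n\gamma_j^\sigma+\lambda\gamma_j)^2 .$$

For $N<j\le2N$ we have $\gamma_j\asymp T$, $\lambda\gamma_j\ge1$ and $d_n\gamma_j^\sigma\le(\lambda\gamma_j)^\sigma\le\lambda\gamma_j$. These coordinates alone give

$$E\|\hat g_{n\lambda}\|_\rho^2\gtrsim NT^\rho\,d_nT^\sigma(\lambda T)^{-2}=\lambda^{\nu-\kappa}Q .$$

Since $Q>1$ and $\nu<\kappa$, the ratio diverges. Q.E.D.

Condition B(iii) of NC is automatic when $P=I$. So if $\mu<\kappa$, any $\nu$ between them gives a model which meets all their hypotheses and violates the upper bounds in (a)–(c). The gap lies in the proof of their Theorem 2.3. It uses $d_nC(\lambda,\rho+1/p)\ll C(\lambda,\rho)$, whereas their Lemma 2.3 and cutoff supply this only with $d_n^2$ in place of $d_n$.

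Finally we turn to the misprint mentioned in Section 1. Take $u_{in}=i/n$, so that $d_n=1/n$. Let $f(u)=\varphi(nu)$, where $\varphi\ne0$ is smooth with compact support in $(0,1)$, and put $g=-\pi^{-1}Kf'$.

The beta integral gives $(K^2h)(u)=\pi\int_u^1h$. Hence $Kg=f$, which vanishes at every design point, and so $E\hat g_{n\lambda}=0$. By (3.1), $\|g\|_{W_2^2}\lesssim\|f'''\|\lesssim n^3\|Kg\|$. Applied to large multiples of $g$, the bound (1.4) with $\rho=0$ and $t=1$ therefore forces $\lambda\gtrsim n^{-6}$. The exponent $(\rho+\frac14)/6$ would allow $\lambda=n^{-7}$.
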